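# Recovering rankings from choices without correspondence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the recovery of a mixture of $K$ rankings of $n$ items from the shares that the items receive on menus of size at most $r$. In the standard average-case model, with random rankings, random weights and exact shares, the known guarantee for pairwise comparisons requires $K=o(\log n)$. First, lattice basis reduction is shown to extract, from the single vector of shares, the linear span of the choice vectors of the hidden rankings. Next, a spectral algorithm is shown to find the rankings inside this span. For every fixed $r\ge2$, the two steps recover the mixture in polynomial time whenever $K\le c_rn^r$, where $c_r>0$ is a constant. Finally, lower bounds show that the order $n^r$ is optimal, and that at this order every method needs the shares to polynomially many bits.

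## 1 Introduction

Suppose a population consists of $K$ types of customers, where type $k$ has a ranking $\sigma_k$ of the items $[n]$ and makes up a fraction $p_k$ of the population. A customer who is shown a menu $S\subseteq[n]$ picks the item of $S$ that comes first in her ranking.

Fix $r\ge2$. The *choice vector* $c(\sigma)\in\{0,1\}^N$ has an entry for each pair $(i,S)$ with $i\in S$ and $2\le|S|\le r$. The entry is one if $\sigma$ puts $i$ first in $S$. Thus $N=\sum_{j=2}^r j\binom nj=\Theta(n^r)$. We observe the shares
$$
y=\sum_{k=1}^K p_k\,c(\sigma_k), \tag{1}
$$
and we want to recover the rankings and their weights. For $r=2$, the vector $y$ is the table of pairwise preference probabilities. Nothing in $y$ says which choices on different menus were made by the same type.

Recovery is impossible in the worst case: an equal mixture of any ranking and its reverse gives share $1/2$ on every pair. We therefore use the *random model* of Jagabathula and Shah [12] and Farias, Jagabathula and Shah [7]. The rankings are independent and uniformly distributed. Independently of them, $w_1,\dots,w_K$ are drawn uniformly from a fixed interval $[w_-,w_+]$ with $0\le w_-<w_+$, and $p_k=w_k/\sum_l w_l$. The question is how large $K$ can be.

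**Prior works.** Farias, Jagabathula and Shah [7] give a recovery guarantee under two conditions. The weights must satisfy no small integer relation, and each ranking must be the only contributor to some observed share. In the random model, they verify these conditions for $K=o(\log n)$ with pairwise comparisons, and for $K=o(\sqrt n)$ when the shares on the full menu $[n]$ are also given. Counting parameters only excludes $K\gg n^2$, so the gap for pairwise comparisons is exponential. We know of no published result that narrows it.

Other results concern other kinds of data. Given the probability that each item occupies each position, Jagabathula and Shah [12] recover up to $(1-\epsilon)n\log n$ random rankings; see [8] for approximate fitting of such data. Mao and Wu [17] identify arbitrary mixtures when groups of $\lfloor\log_2K\rfloor+1$ comparisons are answered by the same customer. Such groups supply some of the correspondence that is missing from (1).

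Our starting point is the algorithm of Hsu, Shi and Sun [11] for noiseless linear regression with an unknown permutation. They treat the permutation as a hidden zero-one vector in a subset sum with real source numbers. They then use anti-concentration and a union bound, in the manner of [9, 14], to show that basis reduction [15] finds no accidental integer relation. In (1), every share is a subset sum of the weights, but the weights are unknown too. This is a *hidden subset sum* problem, for which Nguyen and Stern [19] introduced the orthogonal lattice method that we use. Coron and Gini [3] complete that method in polynomial time by linearization. Linearization needs on the order of $K^2$ sums, which here would limit $K$ to $O(n^{r/2})$.

To go further, we borrow from work on finding rank-one tensors in a subspace [6, 10, 13, 16]. Our rounding step, which truncates a spectrum and then takes a random contraction, adapts that of Schramm and Steurer [20]. The guarantees in these works do not apply directly, because the tensors arising from rankings stay at a constant distance from rank one.

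**Contributions.** We determine the order of the largest recoverable $K$ for every fixed menu size.

1. We show that the span of $c(\sigma_1),\dots,c(\sigma_K)$ can be computed from $y$ in polynomial time. This holds for arbitrary rankings.

2. We give a polynomial-time algorithm that recovers all the rankings from their span, with probability $1-o(1)$, when $K\le c_rn^r$. In particular, pairwise comparisons suffice for $\Omega(n^2)$ rankings, and menus of size at most three suffice for $\Omega(n^3)$. The main tool is a moment comparison that bounds the relevant random matrices without logarithmic loss.

3. We show, by elementary arguments, that no estimator recovers the mixture when $K>N$. We also show that $\Omega(n\log n)$ bits of each share are needed when $K=\Theta(n^r)$.

These results concern what exact shares reveal to an efficient algorithm. By the last item, a polynomial number of sampled choices cannot replace exact shares at this value of $K$. We do not determine the best constant $c_r$, and the exponent in our running time is very large.

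Throughout, $n$ is sufficiently large, and implied constants may depend on $r$, $w_-$ and $w_+$. We write $c_k:=c(\sigma_k)$, $C:=[c_1|\cdots|c_K]$ and $V:=\operatorname{range}(C)$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. The standard inequalities that we use are stated in Appendix B.

## 2 Lattice algorithm for the span

An integer vector orthogonal to $V$ is orthogonal to $y$. For random weights the converse holds almost surely, so the integer relations among the shares determine $V$. This section makes that observation effective.

### 2.1 Algorithm

> **Algorithm 1** (Find span)
>
> **Input:** $\hat y\in\mathbb Q^N$ with $\|\hat y-y\|_\infty\le1/\beta$, where $\beta:=2^{N^3}$.
>
> 1. Round $\beta\hat y$ to the nearest $\tilde y\in\mathbb Z^N$.
> 2. Compute an LLL-reduced basis of the lattice $\{(z,z^\top\tilde y):z\in\mathbb Z^N\}$.
> 3. Keep the basis vectors of length at most $R:=N^{2N}$, and delete their last coordinates.
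> 4. **Return** the orthogonal complement of their span.

### 2.2 Analysis

**Theorem 1.** *Fix any $K\le N$ rankings. With probability $1-o(1)$ over the weights, Algorithm 1 returns $V$ for every admissible input $\hat y$.*

We use Proposition 1.12 of [15]. It says that if a lattice of rank $N$ contains $j$ linearly independent vectors of length at most $\ell$, then the first $j$ vectors of a reduced basis have length at most $2^{(N-1)/2}\ell$.

*Proof.* Let $s:=\dim V$, and note that $\|\tilde y-\beta y\|_\infty\le2$. By Cramer's rule, $V^\perp$ has a basis of $N-s$ integer vectors whose non-zero entries are, up to sign, minors of $C$. These entries are at most $N^N$ in absolute value. Each such vector $z$ has $z^\top y=0$, so $|z^\top\tilde y|\le2\|z\|_1$, and its lattice vector has length at most $3N^{N+1}$. Hence Step 3 keeps at least $N-s$ vectors. They remain linearly independent after their last coordinates are deleted.

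It remains to show that every vector kept lies in $V^\perp$. If $(z,z^\top\tilde y)$ has length at most $R$, then $\|z\|_\infty\le R$ and
$$
|(C^\top z)^\top p|=|z^\top y|\le 3NR/\beta .
$$
Fix a non-zero $\xi\in\mathbb Z^K$ and $t>0$. Conditioning on all the $w_k$ except one with $\xi_k\ne0$ gives
$$
\Pr(|\xi^\top p|\le t)\le\Pr(|\xi^\top w|\le Kw_+t)\le\frac{2Kw_+t}{w_+-w_-}.
$$
Apply this with $\xi=C^\top z$, and take a union bound over at most $(3R)^N$ vectors $z$. The probability that some lattice vector of length at most $R$ has $C^\top z\neq0$ is at most $2^{O(N^2\log N)-N^3}$. ∎

**Running time.** The lattice has rank $N$ and a basis with $O(N^3)$-bit entries, so the algorithm uses $\operatorname{poly}(N)$ bit operations [15].

## 3 Exact recovery of the rankings from their span

It is convenient to generate $\sigma_k$ by sorting independent *scores* $\theta_{k,1},\dots,\theta_{k,n}$, each uniform on $[0,1]$, in increasing order.

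Let $m:=\lfloor n/(3r)\rfloor$ and $h:=rm$. Fix three disjoint *groups* of $h$ items, and split each group into $r$ *parts* of $m$ items. The scores in different groups are independent. We use the first group to locate a choice vector up to a small constant error, the second to make the error polynomially small, and the third to remove it.

Let $H$ denote the orthogonal projector onto the vectors with zero sum, in the dimension given by the context. For each group $g\in\{1,2,3\}$, define two linear maps on $\mathbb R^N$.

- $D_gv$ is the skew-symmetric $h\times h$ matrix with entries $v(i,\{i,j\})-v(j,\{i,j\})$, for distinct $i,j$ in the group.
- $T_gv\in(\mathbb R^m)^{\otimes r}$ is the tensor
$$
T_gv:=\frac1{\omega m^{r/2}}\,H^{\otimes r}\big[v(i_1,\{i_1,\dots,i_r\})\big]_{i_1,\dots,i_r},
$$
where $i_j$ ranges over the $j$-th part. The constant $\omega>0$ is defined in Appendix A.1. It only normalizes the analysis and does not affect the output.

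Write $A_g:=T_gC$. This matrix depends only on the scores in group $g$. For a tensor $x$, let $\operatorname{lift}_g(x)$ be the $v\in V$ that minimizes $\|T_gv-x\|$. It can be computed from $V$ alone. When $A_g$ has full column rank, it equals $CA_g^\dagger x$.

If $\bar\sigma$ is the reverse of $\sigma$, then
$$
T_gc(\bar\sigma)=(-1)^{r-1}T_gc(\sigma). \tag{2}
$$
Indeed, let $\chi_j$ indicate that $i_1$ precedes $i_j$. Reversal replaces $\prod_{j\ge2}\chi_j$ by $\prod_{j\ge2}(1-\chi_j)$, and $H^{\otimes r}$ annihilates every term that does not depend on all $r$ indices.

Finally, let $F$ be the operator on $(\mathbb R^m)^{\otimes r}\otimes(\mathbb R^m)^{\otimes r}$ that exchanges the first index of one factor with the first index of the other.

### 3.1 Algorithm

Set $\eta:=1/200$ and $\gamma:=\eta^2/50$. All ties and choices of bases are resolved by a fixed rule applied to the matrix or subspace in question. A ranking of one group is extended arbitrarily to $[n]$ when we form its choice vector.

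> **Algorithm 2** (Find an approximate component)
>
> **Input:** a subspace $U\subseteq(\mathbb R^m)^{\otimes r}$ of dimension $s\ge1$.
>
> 1. Let the columns of $\Phi$ be an orthonormal basis of $U$, and let $\Xi:=(\Phi\otimes\Phi)^\top F(\Phi\otimes\Phi)$.
> 2. Let $W_1,\dots,W_s$ be orthonormal eigenvectors for the $s$ largest eigenvalues of $\Xi$, viewed as $s\times s$ matrices. Let $P$ be the projector onto their span.
> 3. Let $\Sigma:=\sum_j(W_jW_j^\top+W_j^\top W_j)$. Let $Q$ be the projector onto its eigenspaces with eigenvalue at most $2/\gamma^2$.
> 4. Draw independent standard normal $\xi_1,\dots,\xi_s$, and let $x$ be a top left singular vector of $\sum_j\xi_jQW_jQ$. Repeat until $\|P(x\otimes x)\|\ge1-\eta^2$.
> 5. **Return** $\Phi x$.

> **Algorithm 3** (Find rankings)
>
> **Input:** the subspace $V$.
>
> Start with $\mathcal F:=\emptyset$, and perform the following round $\dim V$ times.
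>
> 1. Run Algorithm 2 on $U:=T_1V\cap\{T_1c(\sigma):\sigma\in\mathcal F\}^\perp$. Let $v$ be $\operatorname{lift}_1$ of its output.
> 2. Let $X:=D_2v$. Let $\hat u$ be a unit eigenvector for the largest eigenvalue of the Hermitian matrix $-\mathrm iHXH$, with its phase chosen so that $\mathrm i\,\hat u^*X\mathbf 1\ge0$. Let $\tau$ rank group 2 by increasing $\arg\hat u_j\in[0,2\pi)$. Set $v':=\operatorname{lift}_2(T_2c(\tau))$.
> 3. Let $\tau'$ rank group 3 by decreasing row sums of $\operatorname{sign}(D_3v')$. Set $v'':=\operatorname{lift}_3(T_3c(\tau'))$.
> 4. If $v''=\pm c(\sigma)$ for a ranking $\sigma$, add $\sigma$ to $\mathcal F$. Otherwise, report failure.
>
> **Return** $\mathcal F$.

Reading a ranking from the phases of an eigenvector, as in Step 2, is a known device; see Cucuringu [4].

### 3.2 Analysis

Our main result is the following.

**Theorem 2.** *For every $r\ge2$ there is $c_r>0$ such that the following holds in the random model whenever $K\le c_rn^r$. With probability $1-o(1)$, Algorithm 1 followed by Algorithm 3 returns $\{\sigma_1,\dots,\sigma_K\}$ in time $n^{O(r)}$. On the same event, $\hat p:=A_1^\dagger T_1\hat y$ satisfies $\|\hat p-p\|=O(\|\hat y-y\|_\infty)$, and $A_1^\dagger T_1y=p$.*

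**Remark 1.** The algorithms do not need to know $K$. The matrix $A_1$ is available once the rankings have been found.

The proof rests on the next proposition. Let $\Lambda_K$ be the projector onto $\operatorname{span}\{e_k\otimes e_k:k\in[K]\}$.

**Proposition 1.** *There is $\mu>0$, depending only on $r$, with the following property. For every $\epsilon>0$ there is $\alpha>0$ such that, if $K\le\alpha m^r$, then with probability $1-o(1)$ each $A\in\{A_1,A_2,A_3\}$ satisfies*
$$
\|A^\top A-I\|\le\epsilon
\qquad\text{and}\qquad
\|(A\otimes A)^\top F(A\otimes A)-\mu\Lambda_K\|\le\epsilon . \tag{3}
$$

The second inequality says that $F$ separates the $K$ tensor squares of the columns from all other products of two columns. To prove it, we dominate the moments of the columns by those of $K$ independent rank-one Gaussian tensors. We dominate these in turn by the moments of a tensor product of $r$ Wishart matrices, each of rank about $K^{1/r}$, and the resulting traces factorize. The details are in Appendix A.

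For $z\in\mathbb R^K$, write $\operatorname{err}_k(z):=\min\{\|z-e_k\|,\|z+e_k\|\}$. The next three lemmas treat the first three steps of a round.

**Lemma 1.** *Suppose $A=A_1$ satisfies (3) for a sufficiently small $\epsilon=\epsilon(r)\le 1/10$. Let $\mathcal K\subsetneq[K]$, and let $U$ be the orthogonal complement, within $\operatorname{range}(A)$, of the columns indexed by $\mathcal K$. Then each draw in Algorithm 2 is accepted with probability at least $(4s)^{-O(1)}$, where the implied constant is absolute. Moreover, every possible output satisfies $\operatorname{err}_k(A^\dagger\Phi x)\le4\eta$ for some $k\notin\mathcal K$.*

*Proof.* Split $A$ into $A_{\mathcal K}$ and the matrix $A_*$ of the other $s$ columns. The projection of $A_*$ onto $\operatorname{range}(A_{\mathcal K})$ has norm
$$
\|(A_{\mathcal K}^\top A_{\mathcal K})^{-1/2}A_{\mathcal K}^\top A_*\|\le2\epsilon .
$$
So $\|\Phi\Phi^\top A_*-A_*\|\le2\epsilon$, and the singular values of $\Phi^\top A_*$ lie within $3\epsilon$ of one. Let $B$ be the orthogonal polar factor of $\Phi^\top A_*$, with columns $(b_k)_{k\notin\mathcal K}$. Then $\|\Phi B-A_*\|\le5\epsilon$.

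Let $P_0$ be the projector onto the span of the vectors $b_k\otimes b_k$. Passing to a principal submatrix in (3) gives $\|\Xi-\mu P_0\|=O(\epsilon)$. Weyl's inequality then gives $\|\Xi-\mu P\|=O(\epsilon)$. We choose $\epsilon$ small enough that
$$
\|P-P_0\|\le\gamma\qquad\text{and}\qquad\|\Phi B-A_*\|\le\gamma .
$$

If $x$ is accepted, then
$$
\max_k|b_k^\top x|\ \ge\ \Big(\sum_k(b_k^\top x)^4\Big)^{1/2}=\|P_0(x\otimes x)\|\ \ge\ 1-2\eta^2 .
$$
Thus $x$ is within $2\eta$ of some $\pm b_k$, and $\Phi x$ is within $3\eta$ of $\pm Ae_k$. Since $\|A^\dagger\|\le4/3$, the second claim follows.

For the first claim, note that $\operatorname{tr}\Sigma=2s$, so $\operatorname{rank}(I-Q)\le\gamma^2s$. Hence some $k\notin\mathcal K$ has $\|(I-Q)b_k\|\le\gamma$. Neither $\Sigma$ nor the law of $\sum_j\xi_jW_j$ depends on the choice of orthonormal basis for $\operatorname{range}(P)$. We may therefore take $W_1$ to be the normalization of $P(b_k\otimes b_k)$. Then
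$$
\|W_1-b_kb_k^\top\|_F\le2\gamma
\qquad\text{and}\qquad
\|QW_1Q-b_kb_k^\top\|_F\le4\gamma .
$$

The Gaussian series $\sum_{j\ge2}\xi_jQW_jQ$ has variance parameter at most $\|Q\Sigma Q\|\le2/\gamma^2$. With probability at least $1/2$, its norm is at most $t:=(2/\gamma)\sqrt{\ln(4s)}$. Independently, $\xi_1\ge t/\gamma$ with probability at least $(4s)^{-O(\gamma^{-4})}$. When both events occur,
$$
\Big\|\xi_1^{-1}\sum_j\xi_jQW_jQ-b_kb_k^\top\Big\|\le5\gamma .
$$
A top left singular vector $x$ then satisfies $|b_k^\top x|\ge1-10\gamma$. Consequently $\|P(x\otimes x)\|\ge(1-10\gamma)^2-\gamma\ge1-\eta^2$. ∎

In the next lemma, the perturbation has constant relative size. It nevertheless barely moves the top eigenvector, because it is independent of that eigenvector.

**Lemma 2.** *Fix $k$ and $z\in\mathbb R^K$ with $\operatorname{err}_k(z)\le4\eta$. Compute $\tau$ from $v=Cz$ as in Step 2 of Algorithm 3. With probability $1-n^{-\Omega(\log n)}$ over the scores in group 2, the tensor $T_2c(\tau)$ is within $n^{-1/7}$ of one of $\pm T_2c_k$.*

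*Proof.* Replacing $z_k$ by $-z_k$ and each score $\theta_{k,j}$ by $1-\theta_{k,j}$ leaves $X$ unchanged. So by (2) we may assume $\|z-e_k\|\le4\eta=0.02$. Write $X=z_kS+E$, where $S:=D_2c_k$ and $E:=\sum_{l\ne k}z_lD_2c_l$. The matrix $E$ is independent of the scores of type $k$.

*The signal.* Let $t_j\in\{0,\dots,h-1\}$ be the position of item $j$ within group 2 under $\sigma_k$. Then $S_{ij}=\operatorname{sign}(t_j-t_i)$, and for $i\neq j$,
$$
(HSH)_{ij}=1-2d/h,\qquad d:=(t_j-t_i)\bmod h .
$$
After reordering, this matrix is circulant. Put $\zeta:=e^{2\pi\mathrm i/h}$, and recall that $\sum_{d=0}^{h-1}dx^d=h/(x-1)$ for every $h$-th root of unity $x\ne1$. It follows that the eigenvalues of $-\mathrm iHSH$ are $0$ and $\cot(\pi a/h)$ for $1\le a<h$. The largest has the eigenvector $u$ with $u_j:=\zeta^{t_j}/\sqrt h$. The same identity gives
$$
\mathrm i\,u^*S\mathbf 1=\frac{2\mathrm i\sqrt h}{1-\zeta^{-1}}=\frac{h^{3/2}}\pi\big(1+O(1/h)\big). \tag{4}
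$$

*The perturbation.* Each off-diagonal entry $E_{ij}$ is a Rademacher sum with variance at most $16\eta^2$, so $\mathbb E\exp(E_{ij}^2/(64\eta^2))\le\sqrt2$. The mean of $E_{ij}^2$ over all pairs is an average of its means over matchings of size $\lfloor h/2\rfloor$. The entries on a matching are independent. By Jensen's and Markov's inequalities, the overall mean exceeds $64\eta^2$ with probability at most $(\sqrt2/e)^{\lfloor h/2\rfloor}$. We may therefore assume $\|E\|_F\le8\eta h=0.04h$.

Let $\tilde u_j:=e^{2\pi\mathrm i\theta_{k,j}}/\sqrt h$ and $\delta:=8\ln(n)/\sqrt h$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|u-\tilde u\|\le2\pi\ln(n)/\sqrt h$. For a fixed real vector $f$, Hoeffding's inequality gives $|f^\top\tilde u|\le\|f\|\ln(n)/\sqrt h$. Each bound fails with probability $n^{-\Omega(\log n)}$, and together they give $|f^\top u|\le\delta\|f\|$. Condition on $E$, and apply this to the rows of $E$ and to $E\mathbf 1$. We obtain
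$$
\|Eu\|\le\delta h\qquad\text{and}\qquad|u^*E\mathbf 1|\le\delta h^{3/2}. \tag{5}
$$

*The eigenvector.* By Weyl's inequality, every eigenvalue of $-\mathrm iHXH$ other than the largest is at most $1.02\cot(2\pi/h)+0.04h\le0.21h$. On the other hand, $z_k\cot(\pi/h)\ge0.31h$. Since $Hu=u$, (5) gives
$$
\|-\mathrm iHXHu-z_k\cot(\pi/h)\,u\|\le\delta h .
$$
Hence the component of $u$ orthogonal to $\hat u$ has norm at most $10\delta$, and $\|\hat u-e^{\mathrm i\phi}u\|=O(\delta)$ for some $\phi$. Using (4), (5) and $\|X\mathbf 1\|\le2h^{3/2}$, we get
$$
\mathrm i\,\hat u^*X\mathbf 1=e^{-\mathrm i\phi}h^{3/2}\big(z_k/\pi+O(\delta)\big).
$$
The choice of phase in Step 2 forces $e^{\mathrm i\phi}=1+O(\delta)$. Therefore $\|\hat u-u\|=O(\delta)$.

*The ranking.* Put $\nu:=\delta^{2/3}$. Only $O(\nu h)$ items have $|\hat u_j-u_j|>\nu/\sqrt h$. Set these aside, together with the items in the first and last $\lceil\nu h\rceil$ positions. Every other item satisfies $\arg\hat u_j=2\pi t_j/h+O(\nu)$. Thus $\tau$ and $\sigma_k$ disagree on $O(\nu h^2)$ pairs in group 2. Each such pair lies in at most $m^{r-2}$ of the menus used by $T_2$. So $\|T_2c(\tau)-T_2c_k\|=O(\sqrt\nu)\le n^{-1/7}$. ∎

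**Lemma 3.** *Fix $k$ and $z'\in\mathbb R^K$ with $\operatorname{err}_k(z')\le2n^{-1/7}$. Compute $\tau'$ from $v'=Cz'$ as in Step 3 of Algorithm 3. With probability $1-\exp(-\Omega(n^{2/7}))$ over the scores in group 3, we have $T_3c(\tau')=\pm T_3c_k$.*

*Proof.* Each off-diagonal entry of $D_3v'-z'_kD_3c_k$ is a Rademacher sum with variance at most $4n^{-2/7}$. By Hoeffding's inequality and a union bound, all these entries are less than $1/2$ in absolute value with the stated probability. In that case $\operatorname{sign}(D_3v')=\pm D_3c_k$. So $\tau'$ agrees on group 3 with $\sigma_k$ or with its reverse, and (2) applies. ∎

*Proof of Theorem 2.* Take $\epsilon$ from Lemma 1 and $\alpha\le1$ from Proposition 1, and set $c_r:=\alpha/(4r)^r$. Then $K\le\alpha m^r\le N$. With probability $1-o(1)$, Algorithm 1 returns $V$ and all three matrices $A_g$ satisfy (3).

Every round reuses the same groups, so we must check the independence required by Lemmas 2 and 3. Whenever $A_1$ satisfies (3), define an auxiliary process that uses the same random draws as the algorithm. It starts with $\mathcal K=\emptyset$. In each round it runs Algorithm 2 on the subspace in Lemma 1 and sets $z:=A_1^\dagger\Phi x$. It then adds to $\mathcal K$ the unique $k$ with $\operatorname{err}_k(z)\le4\eta$. By Lemma 1, this process visits every index once and makes $n^{O(r)}$ draws in expectation.

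The $K$ pairs $(z,k)$ of the auxiliary process depend only on the scores in group 1 and on the random draws. Conditionally on these, Lemma 2 applies to each pair. If its conclusion holds and $A_2$ satisfies (3), then $z':=A_2^\dagger T_2c(\tau)$ has $\operatorname{err}_k(z')\le2n^{-1/7}$. The vector $z'$ is independent of the scores in group 3, so Lemma 3 applies conditionally as well. By a union bound, with probability $1-o(1)$ we have $T_3c(\tau')=\pm T_3c_k$ for all $K$ pairs.

On this event, Algorithm 3 coincides with the auxiliary process, by induction on the rounds. Indeed, if $\mathcal F=\{\sigma_l:l\in\mathcal K\}$ at the start of a round, then $v=Cz$, $v'=Cz'$ and $v''=\pm c_k$, so the round adds $\sigma_k$. Markov's inequality bounds the total number of draws by $n^{O(r)}$ with probability $1-o(1)$.

Finally, $T_1y=A_1p$, and $\|T_1f\|\le\|f\|_\infty/\omega$ for every $f$. This proves the claims about the weights. ∎

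The theorem also shows that the sparsest-fit criterion of [7, 12] is correct throughout this range.

**Corollary 1.** *If $K\le c_rn^r$, then with probability $1-o(1)$ no other mixture of at most $K$ rankings has shares $y$.*

*Proof.* Almost surely the weights are linearly independent over $\mathbb Q$. Then every rational vector orthogonal to $y$ is orthogonal to $V$, so every rational subspace containing $y$ contains $V$. If $\dim V=K$, a competing mixture must therefore use a different basis of $V$ consisting of choice vectors. Conditionally on $V$, the true basis is uniformly distributed among all such bases. When there are two or more, Algorithm 3, which sees only $V$, succeeds with conditional probability at most $1/2$. By the proof of Theorem 2, this case has probability $o(1)$, as does the case $\dim V<K$. ∎

**Running time.** Apart from the repeated draws, Algorithms 2 and 3 consist of sorting and linear algebra in dimension $n^{O(r)}$. The test in Step 4 of Algorithm 3 reads a candidate ranking from the entries of $v''$ on pairs. As is customary for spectral methods, we treat real arithmetic, normal sampling and Hermitian eigendecomposition as exact operations of polynomial cost.

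## 4 Lower bounds on the number of menus and the precision

The first part of the next theorem shows that Theorem 2 is optimal up to the constant $c_r$. The second is a counting bound in the spirit of the converse in [12].

**Theorem 3.** *The following hold in the random model.*

1. *If $K>N$, then any estimator that is given $y$ recovers the mixture with probability $o(1)$.*
2. *Suppose $K\le N$ and each share is rounded to a multiple of $2^{-\ell}$, where $\ell\ge0$ is an integer with $\ell+1\le Kn\log_2(n)/(2N)$. Then any estimator recovers the multiset of rankings with probability $o(1)$.*

*Proof.* In both parts we may fix the internal randomness of the estimator.

For the first part, condition on the rankings. With probability $1-o(1)$, the first $N+1$ of them are distinct. Choose $z\neq0$, supported on these indices, with $Cz=0$. The two entries of a choice vector on a pair sum to one, so $\mathbf 1^\top z=0$. Along any line parallel to $z$, the shares are constant, while distinct weight vectors give distinct mixtures. The estimator is thus correct at no more than one point of each such line. Since $p$ has a density on the hyperplane $\mathbf 1^\top p=1$, Fubini's theorem shows that the conditional probability of success is zero.

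For the second part, there are at most $2^{(\ell+1)N}\le n^{Kn/2}$ possible inputs. Each multiset of rankings has probability at most $K!/(n!)^K$. The probability of success is therefore at most $(Kn^{n/2}/n!)^K=o(1)$. ∎

## A Proof of Proposition 1

Fix one group, and write $A$ for its matrix. Let $\alpha\le1$ be a constant, and set
$$
L:=\lceil\alpha^{1/r}m\rceil,\qquad\lambda:=L/m,\qquad q:=\lceil\ln m\rceil .
$$
For large $m$ we have $K\le L^r$, $q\le L\le m$ and $\lambda\le2\alpha^{1/r}$. The implied constants below do not depend on $\alpha$.

### A.1 Centering and symmetrization

For $\theta,\theta'\in[0,1]^r$, let $\kappa(\theta):=\prod_{j\ge2}\mathbb 1\{\theta_1<\theta_j\}$. Its mixed difference in all $r$ coordinates is
$$
\Delta(\theta,\theta'):=\prod_{j\ge2}\big(\mathbb 1\{\theta_1<\theta_j\}-\mathbb 1\{\theta_1<\theta'_j\}\big)-\prod_{j\ge2}\big(\mathbb 1\{\theta'_1<\theta_j\}-\mathbb 1\{\theta'_1<\theta'_j\}\big).
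$$
We have $|\Delta|\le2$, and exchanging $\theta_j$ with $\theta'_j$ for any one $j$ changes the sign of $\Delta$.

Let $\psi(\theta):=\int\Delta(\theta,\theta')\,d\theta'$ and $\omega:=\|\psi\|_{L^2}$. The function $\psi$ integrates to zero in each coordinate. Also, $\psi-\kappa$ is a sum of functions that each ignore some coordinate, so $\Delta$ is the mixed difference of $\psi$ too. Since $\Delta=1$ whenever $\theta'_1<\theta'_j<\theta_1<\theta_j$ for all $j\ge2$, we conclude that $\omega>0$.

Let $(\theta'_{k,i})$ be an independent copy of the scores. For a multi-index $\mathbf i=(i_1,\dots,i_r)$, write $\theta_{k,\mathbf i}:=(\theta_{k,i_1},\dots,\theta_{k,i_r})$. Define $m^r\times K$ matrices $\tilde A$ and $\bar A$ with columns
$$
\tilde a_k(\mathbf i):=\frac{\psi(\theta_{k,\mathbf i})}{\omega m^{r/2}},
\qquad
\bar a_k(\mathbf i):=\frac{\Delta(\theta_{k,\mathbf i},\theta'_{k,\mathbf i})}{\omega m^{r/2}} .
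$$
Then $A=H^{\otimes r}\tilde A$ and $\tilde A=\mathbb E[\bar A\mid\theta]$. For $\mathcal S\subseteq[K]$, a subscript $\mathcal S$ now means that the columns outside $\mathcal S$ are set to zero. Put $Y_{\mathcal S}:=\bar A_{\mathcal S}\bar A_{\mathcal S}^\top$.

### A.2 A moment comparison

Let $\Gamma_1,\dots,\Gamma_r$ be independent $m\times L$ matrices with independent centered normal entries of variance $1/m$. Put $Z_j:=\Gamma_j\Gamma_j^\top$ and $Z:=Z_1\otimes\cdots\otimes Z_r$. Gaussian moment expansions for sums of product tensors also appear in [1].

**Lemma 4.** *For every $\mathcal S\subseteq[K]$ and every monomial $f$ of degree $q$ in the entries of an $m^r\times m^r$ matrix,*
$$
|\mathbb Ef(Y_{\mathcal S})|\le(2/\omega)^{2q}\,\mathbb Ef(Z).
$$

*Proof.* Write $f(Y)=\prod_{s=1}^qY(\mathbf i_s,\mathbf j_s)$. Then
$$
\mathbb Ef(Y_{\mathcal S})=\sum_{k_1,\dots,k_q\in\mathcal S}\mathbb E\prod_{s=1}^q\bar a_{k_s}(\mathbf i_s)\,\bar a_{k_s}(\mathbf j_s).
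$$
Exchanging $\theta_{k,i}$ with $\theta'_{k,i}$ changes the sign of each factor that involves both type $k$ and item $i$. So a term vanishes unless every pair $(k,i)$ is involved in an even number of factors. Every remaining term is at most $(2/\omega)^{2q}m^{-rq}$ in absolute value.

Now replace $\bar a_k$ by $g_{k,1}\otimes\cdots\otimes g_{k,r}$, where the $g_{k,j}$ are independent centered normal vectors with covariance $I/m$. The terms with an odd count still vanish, and each of the others is at least $m^{-rq}$. It therefore suffices to bound this Gaussian sum by $\mathbb Ef(Z)$.

By Isserlis' formula, the Gaussian sum equals
$$
m^{-rq}\sum_{\mathcal P_1,\dots,\mathcal P_r}|\mathcal S|^{\operatorname{comp}(\mathcal P_1,\dots,\mathcal P_r)} .
$$
Here $\mathcal P_j$ ranges over the pairings of the $2q$ factors in which paired factors have the same $j$-th index. The exponent counts the connected components of the graph on $[q]$ that joins $s$ and $s'$ whenever one of the listed pairings pairs a factor of $s$ with a factor of $s'$. This is because the pairings contribute exactly when $k_s$ is constant on components.

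Adding edges cannot increase the number of components, and $|\mathcal S|\le L^r$. Hence
$$
|\mathcal S|^{\operatorname{comp}(\mathcal P_1,\dots,\mathcal P_r)}\le\prod_{j=1}^rL^{\operatorname{comp}(\mathcal P_j)} .
$$
The Gaussian sum is thus at most $\prod_j\big(m^{-q}\sum_{\mathcal P_j}L^{\operatorname{comp}(\mathcal P_j)}\big)$. By Isserlis' formula for each $Z_j$, this product is $\mathbb Ef(Z)$. ∎

By linearity, Lemma 4 extends to homogeneous polynomials with non-negative coefficients. The matrices $Y_{\mathcal S}$ and $Y_{\mathcal S^c}$ are independent. So if $f$ has non-negative coefficients and is homogeneous of degree $q$ in each of two matrices, then
$$
\mathbb Ef(Y_{\mathcal S},Y_{\mathcal S^c})\le(2/\omega)^{4q}\,\mathbb Ef(Z,Z'), \tag{6}
$$
where primes denote independent copies.

Let $J:=I-H=\mathbf 1\mathbf 1^\top/m$. We will use the bounds
$$
\mathbb E\operatorname{tr}Z_1^q\le O(1)^q,\qquad
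\mathbb E\operatorname{tr}(JZ_1)^q\le O(\lambda)^q,\qquad
\mathbb E\operatorname{tr}(Z_1Z_1')^q\le O(\lambda)^q . \tag{7}
$$
The three traces are at most $m\|\Gamma_1\|^{2q}$, $\|\Gamma_1^\top\mathbf 1/\sqrt m\|^{2q}$ and $m\|\Gamma_1^\top\Gamma_1'\|^{2q}$, respectively, and $m\le e^q$. Given $\Gamma_1$, the last norm is at most $\|\Gamma_1\|$ times the norm of an $L\times L$ normal matrix with entry variance $1/m$. So (7) follows from the Gaussian norm bound in Appendix B.

### A.3 Norm bounds

Write a multi-index as $(i,\mathbf j)$, where $i$ is the first index. Let $G$ be $\tilde A^\top\tilde A$ with its diagonal set to zero. Let $M$ be the $Km\times Km$ matrix
$$
M\big((k,i'),(k',i)\big):=\mathbb 1\{k\ne k'\}\sum_{\mathbf j}\tilde a_k(i,\mathbf j)\,\tilde a_{k'}(i',\mathbf j).
$$

**Lemma 5.** *With probability $1-O(m^{-2})$, each of $\|A-\tilde A\|$, $\|G\|$ and $\|M\|$ is $O(\sqrt\lambda)$.*

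*Proof.* By Markov's inequality, it suffices to bound the $2q$-th moment of each norm by $O(\lambda)^q$.

Let $J_j$ act as $J$ on the $j$-th index. Telescoping $I-H^{\otimes r}$ gives $\|A-\tilde A\|\le\sum_j\|J_j\tilde A\|$. The entries of $J_j$ are non-negative, so Jensen's inequality, Lemma 4 and (7) give
$$
\mathbb E\|J_j\tilde A\|^{2q}\le\mathbb E\operatorname{tr}(J_jY_{[K]})^q\le O(1)^q\,\mathbb E\operatorname{tr}(JZ_1)^q\,\big(\mathbb E\operatorname{tr}Z_1^q\big)^{r-1}\le O(\lambda)^q .
$$

Next, let $F_0$ exchange the first and last indices of $(\mathbb R^m)^{\otimes(r+1)}$. For a uniformly random $\mathcal S\subseteq[K]$,
$$
G=4\,\mathbb E_{\mathcal S}\big[\tilde A_{\mathcal S}^\top\tilde A_{\mathcal S^c}\big],
\qquad
M=4\,\mathbb E_{\mathcal S}\big[(\tilde A_{\mathcal S}\otimes I_m)^\top F_0(\tilde A_{\mathcal S^c}\otimes I_m)\big].
$$
By convexity, it suffices to treat a fixed $\mathcal S$. The columns of $\bar A$ are independent given $\theta$, so Jensen's inequality lets us replace $\tilde A$ by $\bar A$ in both products. Then (6) and (7) give
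$$
\mathbb E\|\bar A_{\mathcal S}^\top\bar A_{\mathcal S^c}\|^{2q}\le\mathbb E\operatorname{tr}(Y_{\mathcal S}Y_{\mathcal S^c})^q\le O(1)^q\big(\mathbb E\operatorname{tr}(Z_1Z_1')^q\big)^r\le O(\lambda)^q .
$$

For the second product, the $2q$-th power of the norm is at most
$$
\operatorname{tr}\big((Y_{\mathcal S}\otimes I_m)F_0(Y_{\mathcal S^c}\otimes I_m)F_0\big)^q .
$$
This polynomial has non-negative coefficients, because $F_0$ is a permutation matrix. Moreover,
$$
(Z\otimes I_m)F_0(Z'\otimes I_m)F_0=Z_1\otimes Z_2Z_2'\otimes\cdots\otimes Z_rZ_r'\otimes Z_1' .
$$
By (6), the expected trace is at most
$$
O(1)^q\big(\mathbb E\operatorname{tr}Z_1^q\big)^2\big(\mathbb E\operatorname{tr}(Z_1Z_1')^q\big)^{r-1}.
$$
Since $r\ge2$, this is $O(\lambda)^q$ by (7). ∎

### A.4 Completing the proof

We have $\mathbb E\|\tilde a_k\|^2=1$, and changing one score changes $\|\tilde a_k\|^2$ by $O(1/m)$. By the bounded differences inequality and a union bound, all these squared norms are $1+O(m^{-1/3})$ with probability $1-o(1)$. Together with Lemma 5, this gives
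$$
\|\tilde A^\top\tilde A-I\|=O(\sqrt\lambda+m^{-1/3}). \tag{8}
$$

The entry of $(\tilde A\otimes\tilde A)^\top F(\tilde A\otimes\tilde A)$ in row $(k,l)$ and column $(k',l')$ is
$$
\sum_{i,i',\mathbf j,\mathbf j'}\tilde a_k(i,\mathbf j)\,\tilde a_l(i',\mathbf j')\,\tilde a_{k'}(i',\mathbf j)\,\tilde a_{l'}(i,\mathbf j'). \tag{9}
$$
We split this matrix into three pieces.

1. The entries with $k\ne k'$ form the matrix $(I_K\otimes\tilde A)^\top(M\otimes I_{m^{r-1}})(I_K\otimes\tilde A)$. Its norm is at most $\|\tilde A\|^2\|M\|=O(\sqrt\lambda)$.

2. By symmetry, the entries with $l\ne l'$ form a matrix with the same norm. Keeping only its diagonal blocks $k=k'$ does not increase the norm.

3. The entries with $k=k'$ and $l=l'$ form a diagonal matrix.

Consider an entry of the third piece. We have $\mathbb E[\tilde a_k(i,\mathbf j)\tilde a_k(i',\mathbf j)]=m^{-r}\mathbb 1\{i=i'\}$, so the entry has mean $1/m$ if $k\ne l$. If $k=l$, all but an $O(1/m)$ fraction of the terms in (9) involve $2r$ distinct items. The mean is then $\mu+O(1/m)$, where
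$$
\mu:=\omega^{-4}\int_0^1\!\!\int_0^1\Big(\int_{[0,1]^{r-1}}\psi(a,x)\,\psi(a',x)\,dx\Big)^2da\,da' .
$$
If $\Psi$ is the integral operator with kernel $\psi(a,x)$, then $\omega^4\mu$ is the squared Hilbert–Schmidt norm of $\Psi\Psi^*$. Since $\Psi\neq0$, we have $\mu>0$.

Each diagonal entry depends on at most $2h$ scores, and changing one of them changes the entry by $O(1/m)$. So with probability $1-o(1)$, all $K^2$ diagonal entries are within $m^{-1/3}$ of their means. Therefore
$$
\|(\tilde A\otimes\tilde A)^\top F(\tilde A\otimes\tilde A)-\mu\Lambda_K\|=O(\sqrt\lambda+m^{-1/3}). \tag{10}
$$
Since $\|A-\tilde A\|=O(\sqrt\lambda)$ and $\|\tilde A\|=O(1)$, both (8) and (10) also hold with $A$ in place of $\tilde A$. Choosing $\alpha$ small enough and taking a union bound over the three groups proves the proposition. ∎

## B Probability inequalities

**Bounded differences** [2, Theorem 6.2]. Let $f$ be a function of independent variables, and suppose that changing the $j$-th variable changes $f$ by at most $d_j$. Then
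$$
\Pr(|f-\mathbb Ef|\ge t)\le2\exp\Big(-2t^2\Big/\sum_jd_j^2\Big).
$$
Hoeffding's inequality is the case of a sum.

**Rademacher sums.** Let $\xi$ be a linear combination of independent uniform signs, with variance at most $v$. Then $\mathbb Ee^{t\xi}\le e^{vt^2/2}$ for all $t$. Averaging over a centered normal $t$ of variance $1/(2v)$ gives $\mathbb E\exp(\xi^2/(4v))\le\sqrt2$.

**Dvoretzky–Kiefer–Wolfowitz inequality** [18]. The empirical distribution function of $h$ independent draws differs somewhere from the true one by more than $t$ with probability at most $2e^{-2ht^2}$.

**Norms of Gaussian matrices** [5, Theorem II.13]. If $\Gamma$ is an $a\times b$ matrix of independent standard normal variables, then $\Pr(\|\Gamma\|\ge\sqrt a+\sqrt b+t)\le e^{-t^2/2}$. Integrating gives $(\mathbb E\|\Gamma\|^{2q})^{1/(2q)}=O(\sqrt a+\sqrt b+\sqrt q)$.

**Gaussian series** [21, Theorem 1.5]. Let $B_j$ be fixed $s\times s$ matrices, and let $\xi_j$ be independent standard normal variables. Define the variance parameter $v:=\max\{\|\sum_jB_jB_j^\top\|,\|\sum_jB_j^\top B_j\|\}$. Then
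$$
\Pr\Big(\Big\|\sum_j\xi_jB_j\Big\|\ge t\Big)\le2s\,e^{-t^2/(2v)} .
$$
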